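# An Exponential Strong Converse for Degraded and Less-Noisy Interference Networks with Arbitrary Message Sets

Claude

*Autonomous unpublished manuscript*

***Abstract:*** Farsani determined the sum-rate capacity of degraded interference networks with any number of terminals and any assignment of messages to them. His converse assumes that the error probability vanishes. We remove this assumption. For every finite-alphabet memoryless network without feedback whose receivers are degraded, or only ordered by the less-noisy relation, a length-$n$ code that exceeds the sum-rate capacity by $r$ is decoded correctly with average probability at most $\exp(-n\min\{r/c,(r/c)^d\})$. The constant $c$ is explicit and depends only on the number of messages and the alphabet sizes. The power $d$ is the larger of 2 and the number of messages retained by Farsani's selection algorithm. If no transmitter knows two retained messages, one can take $d=2$, which is best possible. We prove corresponding results for a cone of weighted sum-rates, and for scalar degraded Gaussian networks with a power constraint on every codeword. The main tool is a wringing argument that allows transmitters to share messages in any pattern. It also gives an exponential strong converse for the whole capacity region of the finite-alphabet multiple access channel with arbitrary common messages.

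# Contents

- I. Introduction
- II. On Common Messages and Ordered Receivers
- III. Degraded and Less-Noisy Networks: Exponential Strong Converse
- IV. General Interference Networks: A Strong Outer Bound
- Conclusion
- Appendix
- References

# I. INTRODUCTION

In an interference network, each of several independent messages is known to a subset of the transmitters and requested by a subset of the receivers. The main theorem of Farsani [1] gives the sum-rate capacity of every degraded network of this kind. It shows that successive decoding is optimal and that only certain messages, which we call *essential*, need to be sent. The result was extended to less-noisy orderings in [2], [3]. The degraded Gaussian interference channel had been treated in [4], and the single-receiver network in [5].

These converses are weak. They leave open whether a user who tolerates a fixed error probability can operate at a larger sum-rate. We show that this is impossible, and that the probability of correct decoding decays exponentially at every sum-rate above capacity.

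Strong converses are known for particular networks. Dueck [6] and Ahlswede [7] proved one for the two-user multiple access channel (MAC) by *wringing*, and Kosut [8] reduced the excess rate at fixed error probability to $O(n^{-1/2})$. The Gaussian MAC with private messages is treated in [9], [10], and networks with a tight cut-set bound in [11]. Kosut and Kliewer [12] obtained exponential strong converses for discrete broadcast channels and for two-user channels with strong interference. They also related this property to the effect of links of vanishing rate, a question studied for the two-user MAC in [13]. Liu, van Handel and Verdú [14] proved second-order converses for degraded broadcast channels. We know of no strong converse that covers the message sets of [1], even with one receiver and a fixed error probability.

The obstacle is as follows. A strong converse restricts attention to message tuples that are decoded reasonably well, and this restriction makes the messages dependent. Classical wringing restores approximate independence by conditioning on a few transmitted symbols. When a transmitter knows two messages, however, conditioning on its symbol creates new dependence between them. This already happens for three transmitters of which each pair shares a message.

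In Section II we replace that step. We draw several candidate values for each message, so that *every* combination of candidates is decoded reasonably well. Independent choices among the candidates then give an input distribution with exactly the structure required by the capacity formula. The count of such arrays is the convexity argument of Erdős [15]. Reading a model with independent sources from an array of copies is an idea from the inflation method in causal inference [16], [17]. Our contribution is to turn these into an entropy comparison for codes. Channel noise is handled by the smoothed Fano inequality of [14].

Section III contains the main result, Theorem 1. It bounds the sum-rate of every code, at every blocklength and every error probability below one, for finite-alphabet less-noisy networks. The capacity theorem of [1] for discrete networks is its limit as the error probability vanishes. Theorem 1 also determines certain weighted sum-rate capacities. Theorem 2 treats scalar degraded Gaussian networks, with the capacity written as an explicit power allocation problem. In Section IV we show that, for finite alphabets, the outer bound of [1, Theorem 6] holds in the exponentially strong sense without any ordering of the receivers.

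We do not determine the exact exponent of correct decoding, and we do not know whether the power $d$ is optimal when $d\ge3$.

Logarithms are natural. We write $[m]=\{1,\dots,m\}$ and $M_{>l}=(M_{l+1},\dots,M_K)$, and similarly for other tuples.

# II. ON COMMON MESSAGES AND ORDERED RECEIVERS

The network has $K_1$ transmitters, $K_2$ receivers and $K$ messages. It is stationary and memoryless, and there is no feedback. Its input is $X=(X_1,\dots,X_{K_1})\in\mathcal X$, and its outputs are $Y_1,\dots,Y_{K_2}$. Except for the Gaussian networks of Subsection III.C, all alphabets are finite, and $|\mathcal Y|$ is the size of the largest output alphabet.

Message $l$ takes values in $\mathcal M_l$. It is known to a nonempty set $\Delta_l$ of transmitters and requested by a nonempty set $\nabla_l$ of receivers. Put $\mathcal M=\prod_l\mathcal M_l$. A length-$n$ code has rates $R_l=\frac1n\log|\mathcal M_l|$ and sends $x_t(w)\in\mathcal X$ at time $t$ when the messages are $w\in\mathcal M$. The $i$-th coordinate of $x_t(w)$ depends only on those $w_l$ with $i\in\Delta_l$.

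The *success probability* $p$ is the probability that all receivers decode all their messages correctly, with $w$ uniform on $\mathcal M$. We assume $p>0$. Codes may be taken to be deterministic, since any randomization can be fixed at its best value.

***Definition 1: Admissible Distribution***

*A tuple $(Q,U_1,\dots,U_K,X)$ is admissible if $Q,U_1,\dots,U_K$ are independent finite random variables and each $X_i$ is a function of $Q$ and $(U_l:i\in\Delta_l)$.*

Fix a code and put $\delta=\log(2/p)$. Let $S\subseteq\mathcal M$ be the set of tuples whose conditional success probability is at least $e^{-\delta}$. Since $p\le|S|/|\mathcal M|+p/2$,

$$|S|\ge e^{-\delta}|\mathcal M|.\tag{1}$$

In the proofs, $M=(M_1,\dots,M_K)$ is a random element of $S$ whose law we choose. We put $X_t=x_t(M)$, where a subscript $t$ always denotes time, and generate the outputs by the channel.

## II.A) The Transmitters: Wringing with Common Messages

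***Definition 2: Box***

*An $m$-box is a $K\times m$ array $B=(B_{l,u})$, with $B_{l,u}\in\mathcal M_l$, such that*

$$B[u_1,\dots,u_K]\triangleq(B_{1,u_1},\dots,B_{K,u_K})\in S\qquad\text{for all }(u_1,\dots,u_K)\in[m]^K.$$

*Entries may repeat.*

***Lemma 1)*** *For every integer $k\ge2$ there is an $m\in\{k+1,\dots,2k\}$ with the following property. Let $B$ be uniform on the $m$-boxes, let $M$ be its first column, and let $G$ be the array of the other columns. Then*

$$H(M|G)\ge\log|\mathcal M|-2^Kk^{K-1}\delta.\tag{2}$$

*Proof of Lemma 1)* Let $\beta_m$ be the fraction of all $K\times m$ arrays that are boxes. Draw $m$ independent uniform entries in each of the first $l$ rows and one in each other row. Let $\alpha_l$ be the probability that all choices of one entry per row lie in $S$.

Given the rows other than $l$, this event is an intersection of $m$ independent events of equal probability, one for each entry of row $l$. That probability has mean $\alpha_{l-1}$, so Jensen's inequality gives $\alpha_l\ge\alpha_{l-1}^m$. By (1), $\beta_m=\alpha_K\ge e^{-m^K\delta}$. Therefore

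$$\sum_{m=k+1}^{2k}\log\frac{\beta_{m-1}}{\beta_m}=\log\frac{\beta_k}{\beta_{2k}}\le(2k)^K\delta .$$

Choose $m$ whose summand is at most $2^Kk^{K-1}\delta$. Since $G$ is an $(m-1)$-box,

$$H(M|G)=H(B)-H(G)\ge\log(\beta_m|\mathcal M|^m)-\log(\beta_{m-1}|\mathcal M|^{m-1}),$$

which gives (2). ■

Let $U_1,\dots,U_K$ be independent, uniform on $[m]$, and independent of $B$. Define

$$\hat M=B[U_1,\dots,U_K],\qquad \hat X_t=x_t(\hat M).\tag{3}$$

Then $(B,U_1,\dots,U_K,\hat X_t)$ is admissible, whatever the sets $\Delta_l$ are. The next lemma relates $M$ to $\hat M$.

***Lemma 2)*** *Let $F$ be a map defined on $\mathcal M$, and let $l\in[K]$. Put*

$$T(z)=m^{-l}\,\#\{(u_1,\dots,u_l)\in[m]^l:\ F(B[u_1,\dots,u_l,1,\dots,1])=z\}.$$

*Define $T^\circ(z)$ by the same formula, counting only tuples in $\{2,\dots,m\}^l$. Then:*

*(a) Given $T$, the law of $F(M)$ is $T$.*

*(b) The conditional law of $F(\hat M)$ given $(B,U_{>l})$, viewed as a random probability vector, has the same distribution as $T$.*

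*(c) $T^\circ$ is a function of $(G,M_{>l})$, and $T-T^\circ$ is nonnegative with total mass at most $l/m$.*

*Proof of Lemma 2)* Permuting the entries within any row preserves the law of $B$. Permutations within the first $l$ rows also leave $T$ unchanged. Hence, given $T$, the $m^l$ variables counted in $T$ all have the same law. The average of these laws is $T$, and one of the variables is $F(M)$. This proves (a).

Given $B$ and $U_{>l}=(1,\dots,1)$, the law of $F(\hat M)$ is $T$. Any other value of $U_{>l}$ is reduced to this one by permutations within the last $K-l$ rows. This proves (b).

For (c), $T^\circ$ does not involve $M_1,\dots,M_l$, and the omitted mass is $1-(1-1/m)^l\le l/m$. ■

## II.B) The Receivers: Ordered Pairs and Fano's Inequality

Let $W,W'$ be channels on $\mathcal X$ with outputs $Z,Z'$, and let $\mu,\mu'\in[0,1]$.

***Definition 3: Less Noisy; Domination***

*$Z$ is less noisy than $Z'$ if $I(V;Z')\le I(V;Z)$ for every joint law of a finite random variable $V$ and the input $X$. The pair $(\mu,Z)$ dominates $(\mu',Z')$ if, in addition, $\mu'I(V;Z')\le\mu I(V;Z)$ for every such law.*

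For an input law $P$, put $\Phi(P)=\mu I(X;Z)-\mu'I(X;Z')$. Write $\Phi(X|E)$ for the average of $\Phi(P_{X|E})$. For an input law $T$ and $x$ in its support, put

$$g_T(x)=\mu D(W_x\|TW)-\mu'D(W'_x\|TW'),$$

where $W_x=W(\cdot|x)$ and $TW$ is the output law. The following facts are weighted forms of known properties of the less-noisy order [18], [19].

***Lemma 3)*** *Suppose that $(\mu,Z)$ dominates $(\mu',Z')$. Let $E$ be a finite random variable that is conditionally independent of the outputs given $X^n$.*

*(a) If $P\ll T$, then $\Phi(P)\le\sum_xP(x)g_T(x)$, with equality for $P=T$. Also, $0\le g_T(x)\le\log(1/T(x))$.*

*(b) $I(E;Z'^n)\le I(E;Z^n)$.*

*(c) $\mu I(X^n;Z^n|E)-\mu'I(X^n;Z'^n|E)\le\sum_t\Phi(X_t|E)$.*

The next lemma is a version of the Fano inequality of [14].

***Lemma 4)*** *For any random $M\in S$, any $j\in\nabla_l$ and any integer $k\ge2$,*

$$H(M_l|Y_j^n)\le k\delta+n|\mathcal Y|/k.\tag{4}$$

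*Proofs of Lemmas 3 and 4)* See the Appendix. ■

# III. DEGRADED AND LESS-NOISY NETWORKS: EXPONENTIAL STRONG CONVERSE

## III.A) Single-Letter Bounds at Every Success Probability

Lemma 1 says that conditioning on $G$ costs little entropy. We now show that, after this conditioning, the code can do little better than the admissible inputs (3).

***Lemma 5)*** *Let $B,M,G,m$ be as in Lemma 1, and suppose that $(\mu,Z)$ dominates $(\mu',Z')$. For all $l$ and $t$,*

$$\Phi(X_t|M_{>l},G)\le\Phi(\hat X_t|U_{>l},B)+2l|\mathcal X|/m.\tag{5}$$

*Proof of Lemma 5)* Apply Lemma 2 with $F=x_t$. Put $\gamma=l/m$ and

$$\bar T(x)=\frac{T^\circ(x)+\gamma}{\kappa},\qquad \kappa=\sum_{x\in\mathcal X}(T^\circ(x)+\gamma).$$

Since $T^\circ\le T\le T^\circ+\gamma$ pointwise,

$$1\le\kappa\le1+\gamma|\mathcal X|,\qquad T\le\kappa\bar T,\qquad \bar T\le T+\gamma.\tag{6}$$

The law $\bar T$ has full support and is a function of $(M_{>l},G)$. Lemma 3(a) therefore gives

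$$\Phi(X_t|M_{>l},G)\le\mathbb E\,g_{\bar T}(X_t).$$

Parts (a) and (b) of Lemma 2 give

$$\mathbb E\,g_T(X_t)=\mathbb E\,\Phi(T)=\Phi(\hat X_t|U_{>l},B).$$

It remains to bound

$$\mathbb E\,g_{\bar T}(X_t)-\mathbb E\,g_T(X_t)=\mu\,\mathbb E\log\frac{TW(Z_t)}{\bar TW(Z_t)}+\mu'\,\mathbb E\log\frac{\bar TW'(Z'_t)}{TW'(Z'_t)}.$$

By (6), the first expectation is at most $\log\kappa\le\gamma|\mathcal X|$. Given $T$, the law of $Z'_t$ is $TW'$. Using (6) and $\log(1+y)\le y$, the second expectation is at most

$$\gamma\,\mathbb E\,\frac{\sum_xW'(Z'_t|x)}{TW'(Z'_t)}\le\gamma\sum_z\sum_xW'(z|x)=\gamma|\mathcal X|.$$

This proves (5). ■

***Definition 4: Chain***

*A chain consists of a numbering of the messages, weights $\mu_l\in[0,1]$, and possibly empty subtuples $Z_l$ of $(Y_1,\dots,Y_{K_2})$, subject to two conditions:*

1. *If $\mu_l>0$, then $Z_l$ contains $Y_j$ for some $j\in\nabla_l$.*
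2. *For $l<K$, $(\mu_l,Z_l)$ dominates $(\mu_{l+1},Z_{l+1})$.*

We set $\mu_{K+1}=0$, take $Z_{K+1}$ constant, and write $\Phi_l$ for the function $\Phi$ of the $l$-th and $(l+1)$-th pairs. Define

$$A=K\big((K+2)|\mathcal X|+|\mathcal Y|\big),\qquad D=2^K+K,\qquad c=A+3^KD.\tag{7}$$

***Proposition 1)*** *Consider any finite-alphabet network, any code and any integer $k\ge2$. Let $d=\max\{K,2\}$. There is one admissible tuple such that, for every chain,*

$$\sum_l\mu_lR_l\le\sum_l\mu_lI(U_l;Z_l|U_{>l},Q)+\frac Ak+Dk^{d-1}\frac\delta n.\tag{8}$$

*Proof of Proposition 1)* We first record an identity. Let the input $X$, a letter or a block, be a function of $(V_1,\dots,V_K,E)$. Then

$$I(V_l;Z_l|V_{>l},E)=I(X;Z_l|V_{>l},E)-I(X;Z_l|V_{\ge l},E),$$

and the last term vanishes for $l=1$. Hence

$$\sum_l\mu_lI(V_l;Z_l|V_{>l},E)=\sum_l\big[\mu_lI(X;Z_l|V_{>l},E)-\mu_{l+1}I(X;Z_{l+1}|V_{>l},E)\big].\tag{9}$$

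No independence is needed here.

Take $B,M,G$ from Lemma 1. Their construction does not depend on the chain. The numbers $nR_l-H(M_l|M_{>l},G)$ are nonnegative, and by (2) their sum is at most $2^Kk^{K-1}\delta$. Together with Lemma 4, this gives

$$\begin{aligned}
n\sum_l\mu_lR_l&\le\sum_l\mu_lI(M_l;Z_l^n|M_{>l},G)+\sum_l\mu_lH(M_l|Z_l^n)+2^Kk^{K-1}\delta\\
&\le\sum_l\mu_lI(M_l;Z_l^n|M_{>l},G)+K\Big(k\delta+\frac{n|\mathcal Y|}k\Big)+2^Kk^{K-1}\delta .
\end{aligned}\tag{10}$$

Next,

$$\begin{aligned}
\sum_l\mu_lI(M_l;Z_l^n|M_{>l},G)&\overset{(a)}\le\sum_t\sum_l\Phi_l(X_t|M_{>l},G)\\
&\overset{(b)}\le\sum_t\sum_l\Phi_l(\hat X_t|U_{>l},B)+\frac{nK(K+1)|\mathcal X|}k,
\end{aligned}\tag{11}$$

where (a) uses (9) and Lemma 3(c), and (b) uses Lemma 5.

Let $J$ be uniform on $[n]$ and independent of everything else. Put $Q=(J,B)$ and $X=\hat X_J$. The resulting tuple is admissible. By (9), the last double sum in (11) equals $n\sum_l\mu_lI(U_l;Z_l|U_{>l},Q)$. Combining (10) and (11) proves (8). ■

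When no transmitter knows two messages, a product set can replace the box, and the bound improves. The extremal choice in the next proof is a $K$-user form of Kosut's wringing step [8].

***Proposition 2)*** *If $\Delta_1,\dots,\Delta_K$ are pairwise disjoint, Proposition 1 holds with $d=2$.*

*Proof of Proposition 2)* Put $\theta=1/k$. Among nonempty product sets $\mathcal A=\prod_l\mathcal A_l\subseteq\mathcal M$, choose one maximizing $|S\cap\mathcal A|/|\mathcal A|^{1-\theta}$. Comparison with $\mathcal M$ gives

$$|S\cap\mathcal A|^\theta\ge\frac{|S\cap\mathcal A|}{|\mathcal A|^{1-\theta}}\ge e^{-\delta}|\mathcal M|^\theta .$$

Let $M$ be uniform on $S\cap\mathcal A$. Then $H(M)\ge\log|\mathcal M|-k\delta$. Thus (10) and step (a) of (11) hold with $G$ constant and with $k\delta$ in place of $2^Kk^{K-1}\delta$.

Let $U=(U_1,\dots,U_K)$ be uniform on $\mathcal A$, so that its coordinates are independent. Fix $t$, and let $P$ and $\pi$ be the laws of $x_t(M)$ and $x_t(U)$. By disjointness, $\{w\in\mathcal A:x_t(w)=x\}$ is a product set. Maximality therefore gives $P(x)\le\pi(x)^{1-\theta}$. Since $\theta\le1/2$, on the support of $\pi$ we have

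$$P(x)-\pi(x)\le\pi(x)^{1-\theta}(1-\pi(x)^\theta)\le\theta\sqrt{\pi(x)}\,\log\frac1{\pi(x)}.\tag{12}$$

Fix $l$. For $x$ in this support, let $T_x$ be $\pi$ conditioned on agreeing with $x$ at the transmitters in $\bigcup_{r>l}\Delta_r$. Put $g(x)=g_{T_x}(x)$, formed with $\Phi_l$.

For $w\in\mathcal A$, the law of $x_t(U)$ given $U_{>l}=w_{>l}$ is $T_{x_t(w)}$. For $w\in S\cap\mathcal A$, the law of $X_t$ given $M_{>l}=w_{>l}$ is absolutely continuous with respect to it. Lemma 3(a) now gives

$$\Phi_l(X_t|M_{>l})\le\sum_xP(x)g(x),\qquad \Phi_l(x_t(U)|U_{>l})=\sum_x\pi(x)g(x),$$

and $0\le g(x)\le\log(1/\pi(x))$. Using (12) and $\sqrt y\log^2y\le16/e^2<3$ for $0<y\le1$, we obtain

$$\Phi_l(X_t|M_{>l})\le\Phi_l(x_t(U)|U_{>l})+3|\mathcal X|/k .$$

This replaces step (b) of (11). Taking $Q=J$ and $X=x_J(U)$ proves (8) with $d=2$. ■

To choose $k$, put $\omega_d(\xi)=\max\{\xi,\xi^{1/d}\}$. For $\xi>0$, the choice $k=\lceil\xi^{-1/d}\rceil+1$ gives

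$$A/k+Dk^{d-1}\xi\le(A+3^{d-1}D)\,\omega_d(\xi).\tag{13}$$

Indeed, $\xi^{-1/d}\le k\le3\xi^{-1/d}$ if $\xi\le1$, and $k=2$ otherwise.

## III.B) The Main Theorem

***Definition 5: Less-Noisy Network***

*The network is less noisy if $Y_j$ is less noisy than $Y_{j+1}$ for every $j<K_2$.*

By data processing, this includes all physically and stochastically degraded networks. Let $j(l)=\max\nabla_l$ be the weakest receiver of message $l$. Number the messages so that $j(1)\le\dots\le j(K)$, breaking ties in any way.

Call $\boldsymbol\mu\in[0,1]^K$ *compatible* if $(\mu_l,Y_{j(l)})$ dominates $(\mu_{l+1},Y_{j(l+1)})$ for every $l<K$. All nonincreasing weights are compatible, including $\mathbf 1=(1,\dots,1)$. Define

$$C(\boldsymbol\mu)=\sup_{\text{admissible}}\ \sum_l\mu_lI(U_l;Y_{j(l)}|U_{>l},Q).\tag{14}$$

Say that message $l'$ *covers* message $l$ if $\Delta_l\subseteq\Delta_{l'}$ and $j(l')\le j(l)$. Choose a smallest set of messages that covers all messages. Its $K^*$ members are the *essential* messages. Up to ties, this is the set $\mathbb M^*$ selected in [1, Section III].

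***Theorem 1) Exponential Strong Converse for Less-Noisy Networks***

*Consider a finite-alphabet less-noisy network with arbitrary sets $\Delta_l,\nabla_l$. Let $\boldsymbol\mu$ be compatible, and let $c$ be given by (7).*

*(i) The maximum of $\sum_l\mu_lR_l$ over the capacity region is $C(\boldsymbol\mu)$.*

*(ii) Every length-$n$ code with success probability $p$ satisfies*

$$\sum_l\mu_lR_l\le C(\boldsymbol\mu)+c\,\omega_d\!\left(\frac1n\log\frac1p\right),\tag{15}$$

*with $d=\max\{K,2\}$. If the sets $\Delta_l$ are pairwise disjoint, one may take $d=2$.*

*(iii) For the sum-rate, $\boldsymbol\mu=\mathbf 1$, one may take $d=\max\{K^*,2\}$. If no transmitter knows two essential messages, one may take $d=2$.*

*In each case, a code with $\sum_l\mu_lR_l\ge C(\boldsymbol\mu)+r$, where $r>0$, has*

$$p\le\exp\big(-n\min\{r/c,\ (r/c)^d\}\big).\tag{16}$$

*Proof of Theorem 1)* For (ii), apply Proposition 1 or 2 to the chain $Z_l=Y_{j(l)}$, and use (13) with $\xi=\delta/n$. Since $d-1\le K$, this gives (15) with $\log(2/p)$ in place of $\log(1/p)$.

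Now apply that bound to $N$ consecutive uses of the code with independent messages. The rates are unchanged, the length is $Nn$, and the success probability is $p^N$. Letting $N\to\infty$ gives (15).

For (iii), assign each nonessential message to an essential message that covers it. Merge each essential message $l'$ with those assigned to it into one message $M'_{l'}$, with sender set $\Delta_{l'}$. The encoders remain valid, because no transmitter loses access to a message. View $S$ as a subset of the product of these $K^*$ alphabets. For any random $M\in S$, Lemma 3(b) gives

$$H(M'_{l'}|Y^n_{j(l')})\le\sum_lH(M_l|Y^n_{j(l')})\le\sum_lH(M_l|Y^n_{j(l)}),$$

where the sums run over the messages merged into $M'_{l'}$. By Lemma 4, the total over all $l'$ is at most $K(k\delta+n|\mathcal Y|/k)$.

This is exactly the bound used in (10), the only place where Propositions 1 and 2 use the decoders. Their proofs therefore apply to the $K^*$ merged messages, with the same $A$ and $D$. The resulting single-letter sum is the sum in (14) with the nonessential $U_l$ constant, so it is at most $C(\mathbf 1)$. We conclude as in (ii).

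Inverting $\omega_d$ gives (16), and letting $p\to1$ in (15) gives the converse in (i).

Achievability uses the scheme of [1, Subsection IV.A.5]. Fix an admissible tuple. Draw an i.i.d. sequence $Q^n$ known to all terminals and independent i.i.d. codewords $U_l^n(w_l)$, and form the inputs letter by letter. Receiver $j$ decodes messages $K,K-1,\dots$ successively, for as long as $j(l)\ge j$. These include all the messages it requests. By the packing lemma [20], the step for message $l$ is reliable if $R_l<I(U_l;Y_j|U_{>l},Q)$. Since $Y_j$ is less noisy than $Y_{j(l)}$, it suffices that $R_l<I(U_l;Y_{j(l)}|U_{>l},Q)$, or that $R_l=0$. This proves (i). ■

***Remarks 1:***

1. For a degraded network, $C(\mathbf 1)$ is the capacity found in [1, Theorem 1]. By (15), the sum-rate at any fixed error probability $\varepsilon<1$ is at most $C(\mathbf 1)+O(n^{-1/d})$. Hence the $\varepsilon$-sum-capacity does not depend on $\varepsilon\in(0,1)$.
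2. No value $d<2$ is possible in general. Already for a binary symmetric channel with crossover probability in $(0,1/2)$, and $\varepsilon>1/2$, the best rate exceeds capacity by a term of order $n^{-1/2}$ [21].
3. Compatible weights can favor weaker receivers. If $Y_{j(l+1)}$ is obtained by erasing $Y_{j(l)}$ with probability $1-\eta$, the condition $\eta\mu_{l+1}\le\mu_l$ suffices at step $l$.

***Example 1; Networks without Transmitter Cooperation***

Suppose that each message of a less-noisy network has one sender, as in the $K$-user interference channel or an X-network. Each transmitter then has at most one essential message. The sum-rate bound holds with $d=2$, for any number of users.

***Example 2; Overlapping Common Messages***

Let $\Delta_1=\{1,2\}$, $\Delta_2=\{2,3\}$ and $\Delta_3=\{1,3\}$, with less-noisy receivers and any demands. Then $p\le\exp(-n(r/c)^3)$ at a sum-rate excess $r\le c$. The degraded network of [1, Example 2] has seventeen messages, of which three are essential, so its sum-rate bound also has $d=3$.

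## III.C) Degraded Gaussian Networks

A Gaussian network with a gain matrix of rank one and no zero row can be written, after scaling and reordering the outputs, as

$$Y_j=\sum_ia_iX_i+N_j,\qquad N_j\sim\mathcal N(0,\sigma_j^2),\qquad 0<\sigma_1\le\dots\le\sigma_{K_2}.\tag{17}$$

We require every codeword of transmitter $i$ to have squared norm at most $nP_i$. Number the messages as in Subsection III.B. Put $\nu_l=\sigma^2_{j(l)}$ and $P=(\sum_i|a_i|\sqrt{P_i})^2$.

A *power allocation* is an array $q_{il}\ge0$ with $\sum_lq_{il}\le P_i$ and with $q_{il}=0$ for $i\notin\Delta_l$. Define

$$v_l=\sum_{r\le l}\Big(\sum_i|a_i|\sqrt{q_{ir}}\Big)^2,\qquad C_G(\boldsymbol\mu)=\max_{q}\sum_l\frac{\mu_l}2\log\frac{\nu_l+v_l}{\nu_l+v_{l-1}},\tag{18}$$

where $v_0=0$.

***Theorem 2)*** *Consider the network (17) with arbitrary message sets and the power constraint on every codeword. Let $1\ge\mu_1\ge\dots\ge\mu_K\ge0$. The weighted sum-rate capacity is $C_G(\boldsymbol\mu)$. Moreover, (15) and (16) hold with $C_G$ in place of $C$, with $d=\max\{K,2\}$, and with*

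$$c=\frac{K(2K+3)P}{2\sigma_1^2}+3^K(2^K+2K).$$

*Proof of Theorem 2)* For achievability, use successive decoding with independent standard Gaussian $U_l$ and $X_i=\operatorname{sign}(a_i)\sum_l\sqrt{q_{il}}\,U_l$. Reduce the powers slightly, and let a transmitter send zero if its codeword violates the constraint. This event has vanishing probability. The resulting rates approach the terms of (18). The converse is proved in the Appendix. ■

***Remark 2:*** The optimality of Gaussian inputs for the sum-rate is asserted in [1, Remarks 1] and proved there for two examples. The interference channel case is in [4].

# IV. GENERAL INTERFERENCE NETWORKS: A STRONG OUTER BOUND

Proposition 1 provides one admissible tuple for all chains at once. It can therefore be combined with the virtual receivers of [1, Section IV].

For $\Omega\subseteq[K]$ and a permutation $\lambda$ of $[K_2]$, let $\Omega_j$ be the set of $l\in\Omega$ for which $j$ is the largest index with $\lambda(j)\in\nabla_l$. Let $\mathfrak R_o$ be the set of nonnegative rate tuples for which some admissible tuple satisfies

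$$\sum_{l\in\Omega}R_l\le\sum_{j=1}^{K_2}I\big(U_{\Omega_j};Y_{\lambda(j)},\dots,Y_{\lambda(K_2)}\,\big|\,U_{\Omega_{j+1}},\dots,U_{\Omega_{K_2}},U_{[K]\setminus\Omega},Q\big)\tag{19}$$

for all $\Omega$ and $\lambda$. These are the constraints of the outer bound in [1, Theorem 6].

***Theorem 3)*** *Consider any finite-alphabet network and a length-$n$ code with success probability $p$. Put $d=\max\{K,2\}$ and $r=c\,\omega_d(\frac1n\log\frac2p)$, with $c$ as in (7). Then*

$$\big((R_l-r)^+\big)_{l\in[K]}\in\mathfrak R_o .$$

*Consequently, at any fixed rate tuple outside the closure of $\mathfrak R_o$, the success probability decays exponentially in $n$.*

*Proof of Theorem 3)* Take the admissible tuple of Proposition 1, with $k$ chosen as in (13) for $\xi=\delta/n$. Given $\Omega$ and $\lambda$, list the messages in the order $\Omega_1,\dots,\Omega_{K_2},[K]\setminus\Omega$. Give the messages of $\Omega_j$ weight 1 and output $(Y_{\lambda(j)},\dots,Y_{\lambda(K_2)})$. Give the others weight 0 and the empty output.

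This is a chain. By (8) and the chain rule, (19) holds with $r$ added to its right side. If some $l\in\Omega$ has $R_l>r$, then $\sum_\Omega(R_l-r)^+\le\sum_\Omega R_l-r$. Otherwise that sum is zero. In both cases the reduced rates satisfy (19).

For a fixed tuple outside the closure of $\mathfrak R_o$, this forces $r$ to be at least a positive constant independent of $n$. Hence $\frac1n\log\frac2p$ is bounded away from zero. ■

***Corollary 1)*** *The finite-alphabet MAC with any number of transmitters and any set of common messages has an exponential strong converse, under average error probability, at every rate tuple outside its capacity region.*

*Proof of Corollary 1)* For $K_2=1$, (19) reads $\sum_\Omega R_l\le I(U_\Omega;Y|U_{[K]\setminus\Omega},Q)$. These rates are achievable with independent codebooks and joint decoding [5]. Thus the closure of $\mathfrak R_o$ lies in the capacity region, and Theorem 3 applies. ■

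# CONCLUSION

The sum-rate capacity of a finite-alphabet degraded or less-noisy interference network is a sharp threshold, for every assignment of messages. Above it, the probability of correct decoding decays exponentially, with an explicit bound that does not depend on the transition probabilities. The same holds for compatible weighted sums. An analogous result holds for scalar degraded Gaussian networks under per-codeword power constraints.

For finite alphabets, the excess sum-rate at fixed error probability is $O(n^{-1/2})$ when there are at most two essential messages or no transmitter knows two of them. Whether this order holds for all message sets remains open. For the three pairwise shared messages of Example 2, our bound is $O(n^{-1/3})$.

# APPENDIX

➢ ***Proof of Lemma 3***

(a) For every finite $V$,

$$\Phi(P_X)-\Phi(X|V)=\mu I(V;Z)-\mu'I(V;Z')\ge0 .$$

Hence $\Phi$ is concave. For $P\ll T$,

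$$\Phi(P)=\sum_xP(x)g_T(x)-\mu D(PW\|TW)+\mu'D(PW'\|TW').$$

Along the segment $T+\epsilon(P-T)$, both divergences are $O(\epsilon^2)$. Thus $\sum_xP(x)g_T(x)$ is the tangent to $\Phi$ at $T$, and concavity gives the first claim. Taking $P$ to be a point mass shows that $g_T(x)\ge0$. The upper bound follows from $TW\ge T(x)W_x$ and $\mu\le1$.

(b) We may take $Z_t$ and $Z'_t$ conditionally independent given $X_t$. Put $O_t=(Z^{t-1},Z'_{t+1},\dots,Z'_n)$. Then $(E,O_t)\to X_t\to(Z_t,Z'_t)$ is a Markov chain. Applying the less-noisy condition given each value of $O_t$ yields

$$I(E;O_t,Z'_t)\le I(E;O_t,Z_t).$$

Chaining these inequalities over $t=1,\dots,n$ proves (b).

(c) It suffices to treat constant $E$ and then average. By memorylessness,

$$I(X^n;Z^n)=\sum_t\big[I(X_t;Z_t)-I(Z^{t-1};Z_t)\big],$$

and likewise for $Z'$. Moreover,

$$\mu'I(Z'^{\,t-1};Z'_t)\le\mu I(Z'^{\,t-1};Z_t)\le\mu I(Z^{t-1};Z_t).$$

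The first inequality is domination with $V=Z'^{\,t-1}$. The second is (b) for length $t-1$, with $E=Z_t$. Summing over $t$ proves (c). ■

➢ ***Proof of Lemma 4***

Put $\theta=1/k$. On a finite product probability space, let $\Gamma$ be the tensor product of the one-coordinate operators $f\mapsto(1-\theta)f+\theta\,\mathbb Ef$. We use

$$\mathbb E\log\Gamma f\ge\theta^{-1}\log\mathbb Ef^\theta\qquad(f\ge0).\tag{A1}$$

This is a case of reverse hypercontractivity [22], and we include a proof. For $y\ge0$,

$$\log((1-\theta)y+\theta)+\theta(y-1)\ge(y^\theta-1)/\theta.\tag{A2}$$

Indeed, the two sides agree at $y=1$, and their difference has derivative

$$\frac{1-\theta}{(1-\theta)y+\theta}+\theta-y^{\theta-1}.$$

For $y\ge1$, this is at least $(1-\theta)/y+\theta-y^{\theta-1}$, which is nonnegative by the weighted arithmetic–geometric mean inequality. For $0<y\le1$, the bound $(1-\theta)y+\theta\ge y^{1-\theta}$ shows that it is at most $\theta(1-y^{\theta-1})\le0$.

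For one coordinate, normalize $\mathbb Ef=1$, average (A2) at $y=f$, and use $u-1\ge\log u$. This gives (A1). For a product of two spaces on which (A1) holds, let $\|f\|=(\mathbb E_2f^\theta)^{1/\theta}$, which is concave in $f\ge0$. Then

$$\mathbb E_1\mathbb E_2\log\Gamma_2\Gamma_1f\ge\mathbb E_1\log\|\Gamma_1f\|\ge\mathbb E_1\log\Gamma_1\|f\|\ge\theta^{-1}\log\mathbb Ef^\theta .$$

Induction proves (A1).

Let $f_u$ be the indicator that receiver $j$ decodes message $l$ as $u$. Let $L$ be the $n$-fold tensor power of $f\mapsto(1-\theta)f+\theta\sum_yf(y)$. Since $\sum_uLf_u\le L1\le e^{n\theta|\mathcal Y|}$, the function

$$\varphi(u|y^n)=e^{-n\theta|\mathcal Y|}Lf_u(y^n)$$

is a sub-probability in $u$.

Given $M=w\in S$, the output $Y_j^n$ has a product law. For this law, $Lf_{w_l}\ge\Gamma f_{w_l}$ pointwise and $\mathbb Ef_{w_l}^\theta\ge e^{-\delta}$. By (A1),

$$H(M_l|Y_j^n)\le-\mathbb E\log\varphi(M_l|Y_j^n)\le n\theta|\mathcal Y|+\delta/\theta .$$

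This is (4). ■

➢ ***Converse Proof for Theorem 2***

Define $\delta$ and $S$ as in Section II. Lemmas 1 and 2 involve only the finite message sets, so they still apply. Fix $k\ge2$, and take $B,M,G,U,\hat M$ as there. Let $\mathbf x_i(w)\in\mathbb R^n$ be the codeword of transmitter $i$, and put $s(w)=\sum_ia_i\mathbf x_i(w)$. Then $\|s(w)\|^2\le nP$.

*Step 1: Fano's inequality.* We use Borell's inequality [23]: if $N,N'$ are independent $\mathcal N(0,\nu I_n)$ vectors, $0<\rho<1$, and $f$ is measurable with values in $[0,1]$, then

$$\mathbb E\log\mathbb E\big[f(\rho N+\sqrt{1-\rho^2}N')\,\big|\,N\big]\ge\frac1{1-\rho^2}\log\mathbb Ef(N)^{1-\rho^2}.\tag{A3}$$

Take $\rho^2=k/(k+1)$ and $\nu=\nu_l$, and define $Z_l^n=s(M)/\rho+N$. Let $f_u$ be the decoding indicators for message $l$ at receiver $j(l)$. As in [14], smooth them by setting

$$\varphi(u|z)=\mathbb Ef_u(\rho z+\sqrt{1-\rho^2}N').$$

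This is a sub-probability in $u$. Applying (A3) to $f_{w_l}(s(w)+\cdot)$ for each $w\in S$ gives $H(M_l|Z_l^n)\le(k+1)\delta$.

Put $E_l=(M_{>l},G)$, $\mu_{K+1}=0$ and $\nu_{K+1}=\nu_K$. The first line of (10) and the identity (9) now give

$$n\sum_l\mu_lR_l\le\sum_l\big[\mu_lI(s(M);Z_l^n|E_l)-\mu_{l+1}I(s(M);Z_{l+1}^n|E_l)\big]+\big(2^Kk^{K-1}+K(k+1)\big)\delta.\tag{A4}$$

*Step 2: Reduction to variances.* For $v\ge0$, define

$$\psi_l(v)=\frac{\mu_l}2\log\Big(1+\frac v{\nu_l}\Big)-\frac{\mu_{l+1}}2\log\Big(1+\frac v{\nu_{l+1}}\Big).$$

Since $\mu_l\ge\mu_{l+1}$ and $\nu_l\le\nu_{l+1}$, we have $0\le\psi_l'\le1/(2\sigma_1^2)$. The objective in (18) equals $\sum_l\psi_l(v_l)$.

Put $\tau_l=\frac1n\mathbb E\|s(M)-\mathbb E[s(M)|E_l]\|^2\le P$. By the Gaussian maximum entropy bound,

$$h(Z_l^n|E_l)=\frac n2\log\big(2\pi e(\nu_l+v)\big)\quad\text{for some }0\le v\le\tau_l/\rho^2\le\tau_l+P/k .$$

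In distribution, $Z_{l+1}^n$ is $Z_l^n$ plus independent Gaussian noise of variance $\nu_{l+1}-\nu_l$. The conditional entropy power inequality [20] gives $h(Z_{l+1}^n|E_l)\ge\frac n2\log(2\pi e(\nu_{l+1}+v))$. Hence the $l$-th bracket in (A4) is at most

$$n\psi_l(v)\le n\psi_l(\tau_l+P/k).\tag{A5}$$

*Step 3: Passing to the box.* Apply Lemma 2 with $F=s$. Put $\bar s=\sum_zT(z)z$ and $s^\circ=\sum_zT^\circ(z)z$. Both have norm at most $\sqrt{nP}$, and $\|\bar s-s^\circ\|\le(l/m)\sqrt{nP}$. Since $s^\circ$ is a function of $E_l$,

$$n\tau_l\le\mathbb E\|s(M)-s^\circ\|^2\le\mathbb E\|s(M)-\bar s\|^2+4nPl/k .$$

By Lemma 2(a) and (b),

$$\mathbb E\|s(M)-\bar s\|^2=\mathbb E\big\|s(\hat M)-\mathbb E[s(\hat M)|B,U_{>l}]\big\|^2.\tag{A6}$$

*Step 4: A power allocation.* Define the martingale differences

$$\mathbf d_{ir}=\mathbb E[\mathbf x_i(\hat M)|B,U_{\ge r}]-\mathbb E[\mathbf x_i(\hat M)|B,U_{>r}],\qquad q_{ir}=\tfrac1n\mathbb E\|\mathbf d_{ir}\|^2 .$$

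The $U_r$ are independent given $B$, so $\mathbf d_{ir}=0$ when $i\notin\Delta_r$. Differences with distinct $r$ are orthogonal, so $\sum_rq_{ir}\le P_i$. Thus $q$ is a power allocation.

By orthogonality and the triangle inequality, the right side of (A6) is

$$\sum_{r\le l}\mathbb E\Big\|\sum_ia_i\mathbf d_{ir}\Big\|^2\le nv_l .$$

Therefore $\tau_l\le v_l+4Pl/k$. Substituting in (A5) and (A4), and using $\sum_l(4l+1)=K(2K+3)$, gives

$$\sum_l\mu_lR_l\le C_G(\boldsymbol\mu)+\frac{K(2K+3)P}{2\sigma_1^2k}+(2^K+2K)k^{d-1}\frac\delta n .$$

Choose $k$ as in (13). Finally, replace $\log(2/p)$ by $\log(1/p)$ by repeating the code, as in the proof of Theorem 1. Repetition preserves the power constraints. ■
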